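\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hsig}{\widehat{\sigma}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\za}{z_{\alpha/2}}

\begin{document}

\title{Shorter Two-stage Confidence Sets for Sample Local Average Treatment Effects in Randomized Experiments with Few Compliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many randomized experiments only a few units take up the treatment. For the sample local average treatment effect (LATE), Zhong, Johansson and Zhang proposed reporting either the Wald interval or the Fieller--Anderson--Rubin set, according to a first-stage test. We give a two-stage procedure that is asymptotically valid under their conditions and, in large experiments, is no longer than theirs for any realized data. With $k$ compliers among $n$ units and one-sided non-compliance, the Wald interval has length of order $\sqrt n/k$. For $k$ between a power of $\log n$ and $\sqrt n$, our length has order at most $(\sqrt n/k)^{1/2}$ under bounded kurtosis, and at most $\sqrt{\log n}$ for normal outcomes. No bound on the outcomes has to be known. A matching lower bound gives the optimal order among all intervals and the optimal constant among equal-tailed intervals. We also determine exactly which first-stage $t$-tests can be followed by a bounded confidence set. With equal arms, their level can be twice the nominal error rate, and no more.
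\end{abstract}

\section{Introduction}

An experimenter can randomize the offer of a treatment, but not its uptake. When the two differ, a common estimand is the local average treatment effect (LATE), the average effect among the units that comply with their assignment \citep{IA94,AIR96}. If the participants are not a random sample from a larger population, it is natural to average over the compliers in the experiment itself and to base inference on the randomization alone. This estimand is the sample LATE.

Two confidence sets are in general use. The Wald interval requires a strong instrument. The Fieller--Anderson--Rubin (FAR) set \citep{AR49,F54} does not \citep{LD17,KPK18}, and \citet{ACL24} give a version of it that is also exact under constant effects. \citet{ZJZ24}, henceforth ZJZ, use the Wald interval when the fraction of compliers is significantly above a fixed positive number, and the FAR set otherwise. Their main result (their Theorem 3) is that this procedure is asymptotically conservative and is no longer than the FAR set. It is never shorter than the Wald interval.

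Several refinements are available. \citet{WWMZ24} extend the sharp variance bound of \citet{AGL14} to the Wald estimator when the fraction of compliers is bounded away from zero. In the super-population setting, \citet{LMMP22,LMMPY23} let the critical value depend on the first stage. These methods change the variance or the critical value attached to the usual differences in means. With $k$ compliers among $n$ units and a large first-stage statistic, their lengths remain of order $\sqrt n/k$ standard deviations of the outcome. This can be very long. If the control arm has no access to the treatment, the first-stage $F$ statistic has order $k$, so the instrument can be very strong while $\sqrt n/k$ is large.

We show that much of this length can be removed. Most of the noise comes from never-takers. Moving every untreated outcome a distance of at most $t$ towards a common point reduces this noise, and changes the sample LATE by at most $t$. We choose $t$ and the point from the data. The resulting procedure is valid under the conditions of ZJZ, is no longer than theirs, and can be shorter by a power of $n$. Under one-sided non-compliance with few compliers, it has the optimal order of length, and among equal-tailed intervals its constant is arbitrarily close to optimal. A separate result finds the most liberal first-stage $t$-test after which a bounded set can be reported.

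Some of the ideas have earlier sources. \citet{IR97} and \citet{CSTT09} use the non-negativity of the complier outcome distributions to improve point estimation. Widening an interval by its worst-case bias, and matching it with a least favorable pair of distributions, follows \citet{D94} and \citet{AK18}. Here the bias bound comes from the usual LATE assumptions, so no smoothness constant or outcome bound has to be supplied. Two of our impossibility arguments adapt those of \citet{BS56}, \citet{GH87} and \citet{Du97} to a finite population.

Sections 2 and 3 describe the estimand and the designs. Section 4 contains the results for complete randomization, and Section 5 treats rerandomization. Section 6 works out an example and Section 7 concludes. Proofs are collected in the Supplementary Materials.

\section{The Sample LATE}

There are $n$ units and no interference. Unit $i$ has assignment $Z_i\in\{0,1\}$. Under assignment $z$ it would receive treatment $W_i(z)\in\{0,1\}$ and have outcome $Y_i(z)$. These potential values are fixed, and we observe $Z_i$, $W_i=W_i(Z_i)$ and $Y_i=Y_i(Z_i)$.

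\begin{assumption}\label{assu}
(i) $W_i(1)\ge W_i(0)$ for all $i$, with strict inequality for some $i$; (ii) $Y_i(1)=Y_i(0)$ whenever $W_i(1)=W_i(0)$.
\end{assumption}

Each unit is then a complier ($W_i(1)>W_i(0)$), an always-taker ($W_i(0)=1$) or a never-taker ($W_i(1)=0$). Let $k$ be the number of compliers, and let $m=\sum_iW_i(1)$ count compliers and always-takers together. Non-compliance is one-sided if $m=k$.

For any array $Q=\{Q_i(z)\}$, write $Q_i=Q_i(Z_i)$ and $\tau_Q=n^{-1}\sum_i\{Q_i(1)-Q_i(0)\}$. Then $\tau_W=k/n$, and the sample LATE is
\[
\tau=\frac1k\sum_{i\text{ complier}}\{Y_i(1)-Y_i(0)\}=\frac{\tau_Y}{\tau_W}.
\]
The adjusted outcomes $A_i(z)=Y_i(z)-\tau W_i(z)$ have the same mean $\mu$ for $z=0$ and $z=1$. Define
\[
a_i(z)=A_i(z)-\mu,\qquad s^2=\frac1{2n}\sum_{i,z}a_i(z)^2,\qquad M=\max_{i,z}|a_i(z)|.
\]
Limits are taken along sequences of populations, and all these quantities may vary with $n$.

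\section{Experimental Designs}

Complete randomization (CRE) assigns a uniformly chosen set of $n_1$ units to treatment and the other $n_0$ to control. We write $r_z=n_z/n$ and assume $n_z\ge2$.

Suppose that each unit also has a centered vector $\bm x_i$ of $K$ covariates, with finite population covariance matrix $\mathbb S_{\bm{xx}}$. Let $\htau_{\bm x}$ be the difference between the covariate means of the two arms. Rerandomization based on the Mahalanobis distance (ReM) is CRE conditioned on $nr_1r_0\,\htau_{\bm x}^\top\mathbb S_{\bm{xx}}^{-1}\htau_{\bm x}\le a_0$, for a fixed $a_0>0$ \citep{MR12}.

\section{Inference under CRE}

For an array $Q$, let $\htau_Q$ be the observed difference in means. Let $V_Q=S^2_{Q(1)}/n_1+S^2_{Q(0)}/n_0$, where $S^2_{Q(z)}$ is the sample variance in arm $z$. We also use an uncentered version of $V_Q$ and its expectation,
\[
\|Q\|_n^2=\sum_i\frac{Q_i^2}{n_{Z_i}(n_{Z_i}-1)},\qquad
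\|Q\|^2=\sum_{i,z}\frac{Q_i(z)^2}{n(n_z-1)}.
\]
Fix $\alpha\in(0,1/4)$, and let $z_\gamma$ be the upper $\gamma$ quantile of the standard normal distribution. The length of a set is its Lebesgue measure.

\subsection{Existing Inference Procedures}

Put $V(b)=V_{Y-bW}$, $\htau_{Wald}=\htau_Y/\htau_W$ and $\hsig_0=\sqrt{V(\htau_{Wald})}/|\htau_W|$. The Wald interval is $\htau_{Wald}\pm\za\hsig_0$, and the FAR set is
\begin{equation}\label{far}
\left\{b:\ (\htau_Y-b\htau_W)^2\le\za^2V(b)\right\}.
\end{equation}
Given $p_+\in(0,1)$ and $\gamma\in(0,1/2]$, the set $\widehat I_{ZJZ}$ is the Wald interval if $\htau_W>p_++z_\gamma\sqrt{V_W}$, and is \eqref{far} otherwise.

Our regularity condition is indexed by a sequence $\epsilon_n\in(0,1]$ with $\sqrt n\,\epsilon_n\to\infty$, chosen by the analyst.

\begin{condition}\label{c1}
(1) $r_1\to r\in(0,1)$; (2) $s>0$ and $M=o(\epsilon_n\sqrt n\,s)$.
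\end{condition}

ZJZ assume part (1), that $n\operatorname{var}(\htau_A)$ is bounded, and that $M^2=o\{n^2\operatorname{var}(\htau_A)\}$. Because $\operatorname{var}(\htau_A)=O(s^2/n)$, their assumptions imply Condition~\ref{c1} for every constant sequence $\epsilon_n=\epsilon$, however small. Moment bounds allow $\epsilon_n\to0$. Condition~\ref{c1} does not restrict the strength of the instrument.

\subsection{A Shorter Two-stage Procedure}

For $\theta=(u,t)\in\mathbb R\times[0,\infty)$, define
\[
G^\theta_i(z)=\{1-W_i(z)\}\max\big[-t,\ \min\{t,\ Y_i(z)-u\}\big].
\]
Subtracting $G^\theta$ from $Y$ moves each untreated outcome towards $u$ by at most $t$. By Assumption~\ref{assu}, $G^\theta_i(1)-G^\theta_i(0)$ vanishes unless $i$ is a complier, so that
\begin{equation}\label{bias}
|\tau_{G^\theta}|\le t\,\tau_W.
\end{equation}
Thus the sample LATE of $Y-G^\theta$ is within $t$ of $\tau$. When $\htau_W>0$, let
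\[
\htau_\theta=\frac{\htau_Y-\htau_{G^\theta}}{\htau_W},\quad
\hsig_\theta=\frac{\|Y-G^\theta-\htau_\theta W-u\|_n}{\htau_W},\quad
\widehat N(\theta)=t+\sqrt{\za^2\hsig_\theta^2+\eta^2t^2}.
\]
Here $\eta>0$ is an arbitrarily small constant, which keeps the choice of $\theta$ stable. Let $\hth=(\widehat u,\widehat t)$ minimize the continuous and coercive function $\widehat N$.

The first-stage statistic is $T=\htau_W/\|W\|_n$, with $T=0$ if no unit receives treatment. Its population counterpart is $\phi=\tau_W/\|W\|$, which has the order of $k/\sqrt m$. Choose critical values $\kappa_n>0$ with $\kappa_n^2/\log n\to\infty$ and $\kappa_n^2/n\to0$, for instance $\kappa_n=\log n$. Put
\[
\hrho=\min\left\{1,\ \max\left(\epsilon_n,\ e^{1-T/\kappa_n}\right)\right\}.
\]
The proposed set $\widehat I$ is the FAR set \eqref{far} if $T\le\kappa_n$. If $T>\kappa_n$, it is the interval
\begin{equation}\label{new}
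\hrho\,\htau_{Wald}+(1-\hrho)\,\htau_{\hth}\ \pm\ \left\{\hrho\,\za\hsig_0+(1-\hrho)\,\widehat N(\hth)\right\}.
\end{equation}
The weight $\hrho$ makes the two branches asymptotically equivalent near $T=\kappa_n$, so that the first-stage test does not distort coverage.

To describe the length, define the population quantities
\[
R^\theta=A-G^\theta-u,\qquad \sigma_\theta=\|R^\theta\|/\tau_W,\qquad \sigma_0=\|a\|/\tau_W,
\]
\[
N(\theta)=t+\sqrt{\za^2\sigma_\theta^2+\eta^2t^2},\qquad \ell_n=\min_\theta N(\theta).
\]
Taking $\theta=(\mu,0)$ shows that $\ell_n\le\za\sigma_0$. The quantity $\sigma_0$ has the order of $s\sqrt n/k$.

\begin{theorem}\label{main}
Under Assumption~\ref{assu}, Condition~\ref{c1} and CRE, the following hold.

\noindent(i) (Coverage) $\liminf_{n\to\infty}\Pr(\tau\in\widehat I)\ge1-\alpha$. If $\liminf\phi/\kappa_n>1$, the probability that $\widehat I$ lies entirely above $\tau$, and the probability that it lies entirely below $\tau$, each have limit superior at most $\alpha/2$.

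\noindent(ii) (Dominance) The interval \eqref{new} is never longer than the Wald interval. Once $n$ is so large that $\kappa_n^2\{(n_1-1)^{-1}+(n_0-1)^{-1}\}\le p_+^2$, the set $\widehat I$ is no longer than $\widehat I_{ZJZ}$ for every data set.

\noindent(iii) (Length) If $\phi/(\kappa_n\log n)\to\infty$, then $\widehat I$ is an interval with probability tending to one, and its half-length is
\[
\{1+o_p(1)\}\left\{\epsilon_n\za\sigma_0+(1-\epsilon_n)\ell_n\right\},
\]
whereas $\widehat I_{ZJZ}$ has length at least $\{2+o_p(1)\}\za\sigma_0$.
\end{theorem}

When the outcomes have more than two moments, the improvement is in the rate.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{assu} and part (1) of Condition~\ref{c1} hold, $s>0$, and $n^{-1}\sum_{i,z}|a_i(z)|^\nu=O(s^\nu)$ for some $\nu>2$. Take $\epsilon_n=(\kappa_n^2/n)^{1/2-1/\nu}$. Then Condition~\ref{c1} holds. If also $\phi/(\kappa_n\log n)\to\infty$, the length of $\widehat I$ under CRE is
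\[
O_p\left[s\,\min\left\{\sqrt n/k,\ (\sqrt n/k)^{2/\nu}\right\}\right].
\]
\end{corollary}

\subsection{Optimality under One-sided Non-compliance}

Let $P$ be the empirical distribution of the never-takers' outcomes. Define
\[
\sigma_P(u,t)=\frac{\{E_P(|Y-u|-t)_+^2\}^{1/2}}{\tau_W\sqrt{nr_1r_0}},\qquad
\omega_n(\zeta)=\min_{u\in\mathbb R,\ t\ge0}\{t+\zeta\sigma_P(u,t)\}.
\]
For $0<\zeta\le\zeta'$ we have $(\zeta/\zeta')\,\omega_n(\zeta')\le\omega_n(\zeta)\le\omega_n(\zeta')$.

\begin{condition}\label{c2}
Non-compliance is one-sided, $k/(\kappa_n\log n)^2\to\infty$, and $M/\sqrt k=o\{\omega_n(1)\}$.
\end{condition}

The last requirement says that the never-takers are the dominant source of uncertainty. For bounded outcomes with $\operatorname{var}_P(Y)$ bounded away from zero, it holds whenever $k\to\infty$ and $k/n\to0$.

A lower bound must refer to populations that resemble the given ones. Consider a second sequence of populations, marked by primes, that has the same $n$ and $n_1$, satisfies Assumption~\ref{assu} and has no always-takers. We call it a \emph{companion} if
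\begin{enumerate}
\item[(a)] $k'/k\to1$, and every $Y_i'(z)-\tau W_i'(z)$ lies in $[\mu-M,\mu+M]$;
\item[(b)] the Kolmogorov distance between $P'$ and $P$ tends to 0, the ratio of their variances tends to 1, and $\limsup\omega_n'(\za)/\omega_n(\za)\le1$.
\end{enumerate}
The given sequence is its own companion. In the next theorem, $[L_n,U_n]$ is an arbitrary interval computed from the data.

\begin{theorem}\label{opt}
Under Assumption~\ref{assu}, Conditions~\ref{c1}, \ref{c2} and CRE, the following hold.

\noindent(i) (Attainment) On every companion, the two one-sided error probabilities of $\widehat I$ have limit superior at most $\alpha/2$, and its half-length is at most
\[
\{1+\eta+o_p(1)\}\{\omega_n(\za)+\epsilon_n\za\sigma_0\}.
\]

\noindent(ii) (Lower Bound) Suppose that $\Pr(L_n>\tau')$ and $\Pr(U_n<\tau')$ have limit superior at most $\alpha/2$ on every companion. Then for each $\delta\in(0,1)$ there is a companion on which
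\[
\liminf_{n\to\infty}\Pr\{U_n-L_n\ge2(1-\delta)\,\omega_n(\za)\}>0.
\]
If $[L_n,U_n]$ is only required to have asymptotic coverage at least $1-\alpha$ on every companion, the same holds with $\omega_n(z_\alpha)$ in place of $\omega_n(\za)$.

\noindent(iii) (Necessity of the Term $\epsilon_n\sigma_0$) If $[L_n,U_n]$ has asymptotic coverage at least $1-\alpha$ on all sequences satisfying Assumption~\ref{assu} and Condition~\ref{c1}, then on the given sequence $U_n-L_n$ is not $o_p(\epsilon_n\sigma_0)$.
\end{theorem}

The order of the length is therefore optimal for every choice of $\epsilon_n$. When $\epsilon_n\sigma_0=o\{\omega_n(1)\}$, the length is within a factor $1+\eta$ of the best equal-tailed interval. It is then also within a factor $(1+\eta)\za/z_\alpha$ of the best interval of any kind, and $\za/z_\alpha<1.2$ for $\alpha=0.05$.

The function minimized in $\omega_n$ is convex. Differentiating it at $(E_PY,0)$ shows that $\omega_n(\za)$ is strictly below the Wald value $\za\sigma_P(E_PY,0)$ exactly when
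\begin{equation}\label{transition}
k<\za\,\frac{E_P|Y-E_PY|}{\sqrt{\operatorname{var}_P(Y)}}\sqrt{\frac{n}{r_1r_0}}.
\end{equation}

\subsection{The Level of the First-stage Test}

If always-takers and never-takers are both common and $k=O(\sqrt n)$, then $\widehat I$ and $\widehat I_{ZJZ}$ both equal the FAR set with probability tending to one. That set is unbounded when $|\htau_W|<\za\sqrt{V_W}$. In a super-population, the argument of \citet{GH87} and \citet{Du97} allows a bounded set with probability at most $\alpha$ when the instrument is irrelevant. ZJZ reason in the same way when choosing $\gamma$. The sample LATE permits more, because a very large value of $\tau$ requires an extreme potential outcome inside the experiment, and that outcome is observed with probability at least $\min(r_1,r_0)$.

Let $\gamma\in(0,1/2)$ and $\gamma'\in[0,1/2)$, and consider the event
\begin{equation}\label{event}
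\htau_W>z_\gamma\sqrt{V_W}\quad\text{or}\quad\htau_W<-z_{\gamma'}\sqrt{V_W}.
\end{equation}
Inequalities involving $z_{\gamma'}$ are omitted if $\gamma'=0$. Let $Y_{(1)}\ge Y_{(2)}$ be the two largest of $|Y_1|,\dots,|Y_n|$. Define a set $\widehat J$ by three rules.
\begin{enumerate}
\item If $|b|>4Y_{(1)}$, include $b$ when
\[
-z_{\gamma'}\sqrt{V(b)}\le\operatorname{sign}(b)(b\htau_W-\htau_Y)\le z_\gamma\sqrt{V(b)}.
\]
\item If $4Y_{(2)}<|b|\le2Y_{(1)}$, include $b$.
\item Otherwise, include $b$ when it belongs to the FAR set.
\end{enumerate}

\begin{theorem}\label{bounded}
Consider CRE, and let $r_*=\max(r,1-r)$. There is a confidence set that is bounded whenever \eqref{event} occurs, and has asymptotic coverage at least $1-\alpha$ on all sequences satisfying Assumption~\ref{assu} and Condition~\ref{c1}, if and only if
\[
\gamma+\gamma'\le\alpha/r_*.
\]
In that case $\widehat J$ is such a set.
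\end{theorem}

With equal arms and $\alpha=0.05$, the choice $(\gamma,\gamma')=(0.10,0)$ gives a bounded set whenever the first-stage $t$ statistic exceeds $z_{0.10}\approx1.28$. The choice $(0.075,0.025)$ is also on the boundary, and $0.075$ is the level that ZJZ recommend from their simulations. With this choice $\widehat J$ is contained in the FAR set unless $Y_{(1)}>2Y_{(2)}$. The theorem does not justify the Wald interval at these levels, and $\widehat J$ may be wider than the range of the data.

\section{Inference under ReM}

The set $\widehat I$ can be used without change after rerandomization.

\begin{proposition}\label{rem}
Suppose that $K$ is fixed, $\mathbb S_{\bm{xx}}$ has a non-singular limit, and $\max_i\bm x_i^\top\bm x_i/n\to0$. Then parts (i) and (iii) of Theorem~\ref{main}, and Corollary~\ref{cor}, hold under ReM.
\end{proposition}

ZJZ also give sets that exploit ReM or regression adjustment. These gain a bounded factor as long as the covariates explain a share of the variance bounded away from one. The gain in Corollary~\ref{cor} is unbounded when $k=o(\sqrt n)$.

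\section{An Example}

Take one-sided non-compliance, equal arms and $\alpha=0.05$. Let the never-takers' outcomes be the normal scores $\Phi^{-1}\{j/(n-k+1)\}$, $j=1,\dots,n-k$, and let the compliers' outcomes be bounded. Then $M$ has order $\sqrt{\log n}$. Take $\kappa_n=\log n$ and $\epsilon_n=n^{-1/2}\log n$. In both cases below, Conditions~\ref{c1} and \ref{c2} hold and $\epsilon_n\sigma_0\to0$.

First let $k/\sqrt n$ have a positive finite limit. By \eqref{transition}, the Wald interval is suboptimal when this limit is below about $3.13$. The limits in Table~\ref{tab} follow from the identity $E(|X|-t)_+^2=2\{(1+t^2)\Phi(-t)-t\Phi'(t)\}$ for a standard normal $X$.

\begin{table}[htbp]
\centering
\caption{Limiting half-lengths of 95\% intervals.}\label{tab}
\begin{tabular}{lccc}
\hline
$\lim k/\sqrt n$ & 2 & 1 & 0.5\\
\hline
Wald interval & 1.96 & 3.92 & 7.84\\
Proposed interval, as $\eta\to0$ & 1.74 & 2.34 & 2.82\\
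\hline
\end{tabular}
\end{table}

Next let $k=\lfloor n^\beta\rfloor$ with $0<\beta<1/2$. By symmetry and convexity we may take $u=0$. For $t=\sqrt{2x\log n}$ with $0<x<1$, we have $\sigma_P(0,t)=n^{(1-2\beta-x)/2+o(1)}$. Hence, for every $\zeta>0$,
\[
\omega_n(\zeta)=\{1+o(1)\}\sqrt{2(1-2\beta)\log n},
\]
while the Wald half-length is about $3.92\,n^{1/2-\beta}$. The two lower bounds in Theorem~\ref{opt}(ii) now agree, so $\widehat I$ is optimal among all intervals up to the factor $1+\eta$.

\section{Discussion}

A large first-stage statistic makes the Wald interval valid, but does not make it efficient. When few units receive treatment, monotonicity and the exclusion restriction allow a much shorter interval. It can be built into a two-stage procedure that keeps the guarantee of ZJZ and is no longer than their set under CRE without regression adjustment.

The results have limits. The first-order gain in Theorem~\ref{main} concerns experiments with at most about $\sqrt n$ compliers and a strong first stage. With a fixed positive fraction of compliers, the sharp variance bound of \citet{WWMZ24} remains the relevant improvement. Theorem~\ref{opt} is proved only for one-sided non-compliance. We have not treated estimated regression adjustment, nor combined $\widehat I$ with $\widehat J$. Finally, the coverage statements are asymptotic, and we have not studied the choice of $\kappa_n$, $\epsilon_n$ and $\eta$ in small samples.

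\appendix
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section{Lemmas and Their Proofs}

Throughout, $n$ is large and $C$ denotes a constant that does not depend on $n$. The design is CRE unless stated otherwise. For an array $Q$, put $e(Q)=\htau_Q-\tau_Q$. Direct calculation gives
\begin{align}
e(Q)&=\sum_i(Z_i-r_1)\left\{\frac{Q_i(1)}{n_1}+\frac{Q_i(0)}{n_0}\right\},\label{lin}\\
\|Q\|_n^2-\|Q\|^2&=\sum_i(Z_i-r_1)\left\{\frac{Q_i(1)^2}{n_1(n_1-1)}-\frac{Q_i(0)^2}{n_0(n_0-1)}\right\}.\label{quad}
\end{align}
We use two standard facts. The first is Neyman's bound $\operatorname{var}\{e(Q)\}\le EV_Q\le\|Q\|^2$. The second is the finite population central limit theorem \citep[Theorem 1]{LD17}: if $r_1\to r\in(0,1)$, $\max_i|c_i|\to0$, and the variance of $\sum_i(Z_i-r_1)c_i$ tends to $v^2<\infty$, then this sum converges in distribution to $N(0,v^2)$. The case $v=0$ follows from Chebyshev's inequality.

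\begin{lemma}\label{max}
For any real numbers $c_i$ and $y_i$,
\[
E\sup_\varphi\Big\{\sum_i(Z_i-r_1)c_i\varphi(y_i)\Big\}^2\le C\sum_ic_i^2,
\]
where the supremum is over monotone functions $\varphi:\mathbb R\to[0,1]$.
\end{lemma}
\textbf{Proof.} Order the units by $y_i$. The vector $\{\varphi(y_i)\}$ is a convex combination of indicators of initial or final segments, including the empty one. For independent Bernoulli$(r_1)$ variables $Z_i'$ in place of $Z_i$, the claim therefore follows from Doob's inequality.

To construct $Z'$ from $Z$, draw $n_1'\sim\text{Binomial}(n,r_1)$ independently. Then switch a uniformly chosen set of $|n_1'-n_1|$ units from the appropriate arm, so that $n_1'$ units are assigned to treatment. With $d=E(n_1'-n_1)_+=E(n_1-n_1')_+\le\sqrt{nr_1r_0}/2$, we have
\[
E(Z_i'-r_1\mid Z)=\{1-d/(nr_1r_0)\}(Z_i-r_1).
\]
The factor tends to one, and Jensen's inequality transfers the bound to $Z$. \hfill$\square$

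\medskip
Fix $w\in\{0,1\}$ and a sign. We call the arrays $h_q=1\{W=w\}(\pm a-q)_+$, $q\in\mathbb R$, a \emph{hinge family}. There are four such families. Put $d_n=\epsilon_n\|a\|$. Since $\|a\|$ has order $s/\sqrt n$, Condition~\ref{c1} gives $M/n=o(d_n)$.

\begin{lemma}\label{hinge}
Under Assumption~\ref{assu} and Condition~\ref{c1}, each hinge family has the following properties.

\noindent(a) For any $q_0$ and $d>0$, $E\sup\{e(h_q-h_{q_0})^2:\|h_q-h_{q_0}\|\le d\}\le Cd^2$.

\noindent(b) If $k\to\infty$, then
\[
\sup_q\frac{|e(h_q)|}{\|h_q\|+d_n}=O_p(\sqrt{\log n}),\qquad
\sup_q\frac{\big|\|h_q\|_n^2-\|h_q\|^2\big|}{(\|h_q\|+d_n)^2}=o_p(1).
\]
\end{lemma}
\textbf{Proof.} (a) As $h_q=0$ for $q\ge M$, we may restrict to $q\le\max(q_0,M)$. The admissible $q$ then form a compact interval. Consider those between $q_0$ and one of its endpoints $q_1$. Where the denominator is non-zero, $(h_q-h_{q_0})/(h_{q_1}-h_{q_0})$ is the following function of $y=\pm a_i(z)$:
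\[
\frac{\min(y,q)-q_0}{\min(y,q_1)-q_0}\quad\text{if }q_1>q_0,\qquad
\frac{\{\min(y,q_0)-q\}_+}{\min(y,q_0)-q_1}\quad\text{if }q_1<q_0.
\]
Both functions are monotone with values in $[0,1]$. Apply Lemma~\ref{max} to each of the two sums in \eqref{lin}.

(b) First let $q\ge-2M$. Then $0\le h_q\le3M$ and $\|h_q\|\le CM/\sqrt n\le C\sqrt n\,d_n$. So only $O(\log n)$ radii $d=2^jd_n$, $j\ge0$, are needed. Applying (a) with $q_0=M$ at each radius shows that the first supremum over these $q$ has second moment $O(\log n)$. The squared ratios $h_q^2/h_{q_1}^2$ are also monotone, so Lemma~\ref{max} and \eqref{quad} give
\[
E\sup_{q\ge-2M,\ \|h_q\|\le d}\big|\|h_q\|_n^2-\|h_q\|^2\big|\le CMd/n.
\]
The second supremum over these $q$ therefore has mean at most $C\sum_{j\ge0}M/(n2^jd_n)$, which tends to zero.

For $q<-2M$, write $h_q=h+\beta I$ with $h=h_{-2M}$, $I=1\{W=w\}$ and $\beta>0$. Both $\|h\|$ and $\beta\|I\|$ are at most $\|h_q\|$, so Neyman's bound gives $e(h_q)=O_p(\|h_q\|)$ uniformly in $\beta$. Each of the non-negative arrays $h^2$, $h$ and $I$ has at least $k$ non-zero entries, whose ratios are at most 9. By Chebyshev's inequality, the weighted sample sum of each is $1+o_p(1)$ times its expectation. The same then holds for $h_q^2=h^2+2\beta h+\beta^2I$, uniformly in $\beta$. \hfill$\square$

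\begin{lemma}\label{first}
Under Assumption~\ref{assu} and Condition~\ref{c1}, $T=\phi+O_p(1)$ and $V_A/\|a\|^2\to1$ in probability. Every subsequence has a further subsequence along which $\htau_A/\|a\|$ converges in distribution to $N(0,v^2)$ with $v\le1$. If $\phi\to\infty$, then $k\to\infty$, and $\htau_W/\tau_W$ and $\hsig_0/\sigma_0$ tend to 1 in probability.
\end{lemma}
\textbf{Proof.} The norm $\|W\|$ has order $\sqrt m/n$, so $\phi\le C\sqrt k\le C\sqrt m$. Also $|T|\le C\sqrt m$, which proves the first claim along subsequences with $m$ bounded. If $m\to\infty$, then \eqref{quad} gives $\|W\|_n/\|W\|=1+O_p(m^{-1/2})$. Together with $e(W)=O_p(\|W\|)$, this again gives $T=\phi+O_p(1)$.

By \eqref{quad}, $\|a\|_n^2-\|a\|^2=O_p(M\|a\|/n)=o_p(\|a\|^2)$. Centering within arms changes $\|a\|_n^2$ by $O_p(s^2/n^2)$, so $V_A/\|a\|^2\to1$. The central limit theorem applies to $\htau_A/\|a\|=e(a)/\|a\|$.

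If $\phi\to\infty$, then $k\to\infty$ and $\htau_W/\tau_W=1+O_p(1/\phi)$. Finally,
\[
\big|\sqrt{V(\htau_{Wald})}-\sqrt{V_A}\big|\le|\htau_{Wald}-\tau|\,\|W\|_n=|\htau_A/T|=o_p(\|a\|).
\]
This gives the last claim. \hfill$\square$

\section{Proofs of Theorems and Propositions}

\noindent\textbf{Proof of Theorem~\ref{main}.}

\noindent\textbf{Part (ii).} The variable $Y-\htau_{Wald}W$ has the same sample mean in both arms. Taking this mean as $u$, with $t=0$, gives $\hsig_\theta=\hsig_0$. Hence $\widehat N(\hth)\le\za\hsig_0$, which is the first claim.

We next recall why the FAR set is at least as long as the Wald interval when $\htau_W\ne0$. Write $V(\htau_{Wald}+x)=V(\htau_{Wald})+Bx+V_Wx^2$. The FAR set contains $\htau_{Wald}+x$ whenever $\htau_W^2x^2\le\za^2\{V(\htau_{Wald})+Bx\}$. By the quadratic formula, these $x$ form an interval of length at least $2\za\hsig_0$.

So $\widehat I$ is no longer than $\widehat I_{ZJZ}$ when $T>\kappa_n$. If $T\le\kappa_n$, the stated inequality gives $\htau_W\le\kappa_n\|W\|_n\le p_+$, and both sets equal the FAR set.

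\medskip
\noindent\textbf{Parts (i) and (iii).} It suffices to argue along subsequences on which $\phi/\kappa_n$, and the bounded deterministic ratios below, have limits. If $\lim\phi/\kappa_n<1$, then $\widehat I$ is the FAR set with probability tending to one. That set covers $\tau$ when $|\htau_A|\le\za\sqrt{V_A}$, so Lemma~\ref{first} gives the coverage.

From now on let $\lim\phi/\kappa_n\ge1$. Then $\htau_W>0$ with probability tending to one, and $\sqrt{\log n}/T=o_p(1)$. Define $\rho_n$ as $\hrho$ with $\phi$ in place of $T$. Since $|\log\hrho-\log\rho_n|\le|T-\phi|/\kappa_n$, we have $\hrho/\rho_n\to1$ in probability. Put
\[
f_n=\epsilon_n\sigma_0=d_n/\tau_W,\qquad\lambda_n=\rho_n\za\sigma_0+(1-\rho_n)\ell_n.
\]
Then $\lambda_n\ge\max(\ell_n,\za f_n)$. Let $\theta_n=(u_n,t_n)$ minimize $N$. Projecting $u$ onto $[\mu-M,\mu+M]$ does not increase any $|R^\theta_i(z)|$, so we may assume $|R_i^{\theta_n}(z)|\le2M$.

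\emph{Step 1: the estimated length.} On each of $\{W=0\}$ and $\{W=1\}$, the positive and negative parts of $R^\theta$ are hinges. Thus $R^\theta$ is a signed sum of four hinges with disjoint supports. By Lemma~\ref{hinge}(b), uniformly in $\theta$,
\[
\frac{e(R^\theta)}{\tau_W}=O_p(\sqrt{\log n})(\sigma_\theta+f_n),\qquad
\frac{\|R^\theta\|_n}{\htau_W}=\sigma_\theta+o_p(1)(\sigma_\theta+f_n).
\]
By the definitions and \eqref{bias},
\begin{equation}\label{err}
\htau_\theta-\tau=\frac{\tau_{R^\theta}+e(R^\theta)}{\htau_W},\qquad|\tau_{R^\theta}|\le t\tau_W,\qquad
\left|\hsig_\theta-\frac{\|R^\theta\|_n}{\htau_W}\right|\le\frac{|\htau_\theta-\tau|}{T}.
\end{equation}
It follows that $\widehat N(\theta)=N(\theta)+o_p(1)\{N(\theta)+f_n\}$ uniformly in $\theta$. Comparing $\hth$ with $\theta_n$ yields
\begin{equation}\label{near}
\widehat N(\hth)=\ell_n+o_p(\lambda_n),\qquad N(\hth)=\ell_n+o_p(\lambda_n).
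\end{equation}
The half-length of \eqref{new} is therefore $\lambda_n\{1+o_p(1)\}$. Under the hypothesis of (iii), $\Pr(T>\kappa_n)\to1$, and $\rho_n=\epsilon_n$ eventually because $\epsilon_n\ge n^{-1/2}$. Since $\widehat I_{ZJZ}$ is at least as long as the Wald interval, this proves (iii).

\emph{Step 2: stability of the minimizer.} On pairs $x=(t,R)$ of a number and an array, consider the Euclidean norm $|x|=(\eta^2t^2+\za^2\|R\|^2/\tau_W^2)^{1/2}$ and the norm $\mathcal N(x)=|t|+|x|$. They satisfy $|x|\le\mathcal N(x)\le(1+1/\eta)|x|$. The set
\[
\mathcal K=\big\{(t,\ A-G-u):\ t\ge0,\ u\in\mathbb R,\ |G_i(z)|\le t\{1-W_i(z)\}\text{ for all }i,z\big\}
\]
is convex. For given $(u,t)$, the choice $G=G^\theta$ minimizes every entry of $|A-G-u|$. Hence the minimum of $\mathcal N$ over $\mathcal K$ is $\ell_n$.

Let $x=(t_n,R^{\theta_n})$ and $y=(\widehat t,R^{\hth})$. Their midpoint is in $\mathcal K$, so \eqref{near} gives
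\[
|x|+|y|-|x+y|=\mathcal N(x)+\mathcal N(y)-\mathcal N(x+y)\le N(\hth)-\ell_n=o_p(\lambda_n).
\]
If $\ell_n/\lambda_n\to0$, both $|x|$ and $|y|$ are $o_p(\lambda_n)$. Otherwise both have exact order $\lambda_n$, and the display shows that $x/|x|-y/|y|$ tends to zero in probability. Since $\mathcal N(y)/\mathcal N(x)\to1$, we then also have $|y|/|x|\to1$. In either case
\[
\widehat t-t_n=o_p(\lambda_n),\qquad\|R^{\hth}-R^{\theta_n}\|=o_p(\tau_W\lambda_n).
\]
Taking positive or negative parts does not increase distances. So each of the four hinges of $R^{\hth}$ is within $o_p(\tau_W\lambda_n)$ of the corresponding hinge of $R^{\theta_n}$. Lemma~\ref{hinge}(a) now gives
\begin{equation}\label{equi}
e(R^{\hth})=e(R^{\theta_n})+o_p(\tau_W\lambda_n).
\end{equation}

\emph{Step 3: coverage.} Define the non-random array $Q=\rho_na+(1-\rho_n)R^{\theta_n}$. By \eqref{err} and \eqref{equi}, the center of \eqref{new} differs from $\tau+e(Q)/\tau_W$ by at most $(1-\rho_n)t_n+o_p(\lambda_n)$. Let $g_n=\lambda_n-(1-\rho_n)t_n$. Since $\ell_n-t_n\ge\max(\za\sigma_{\theta_n},\eta t_n)$, the triangle inequality gives
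\[
g_n\ge\za\|Q\|/\tau_W,\qquad g_n\ge\eta\lambda_n/(1+\eta).
\]
Put $X_n=\za\,e(Q)/(\tau_Wg_n)$. The interval \eqref{new} can lie above $\tau$ only if $X_n>\za-o_p(1)$, and below $\tau$ only if $X_n<-\za+o_p(1)$. The variance of $X_n$ is at most 1, and its coefficients in \eqref{lin} are $O\{M/(nd_n)\}=o(1)$. Along a further subsequence, $X_n$ converges to $N(0,v^2)$ with $v\le1$. Each of the two errors thus has limiting probability at most $\alpha/2$. This proves (i) when $\lim\phi/\kappa_n>1$, because then $\Pr(T>\kappa_n)\to1$.

If $\phi/\kappa_n\to1$, either branch may be used. In this case $\rho_n\to1$, so the endpoints of \eqref{new} are $\htau_{Wald}\pm\za\sigma_0+o_p(\sigma_0)$. Both \eqref{new} and the FAR set then contain $\tau$ whenever $|\htau_A|/\|a\|\le\za-o_p(1)$. Lemma~\ref{first} completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor}.} We have $M\le Cn^{1/\nu}s$ and $\epsilon_n\sqrt n=n^{1/\nu}\kappa_n^{1-2/\nu}$, so Condition~\ref{c1} holds. The bound $s\sqrt n/k$ follows from $\ell_n\le\za\sigma_0$. For the other bound, take $u=\mu$ and $t=s(n/k^2)^{1/\nu}$. Then
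\[
\sum_{i,z}R_i^\theta(z)^2\le2mt^2+\sum_{|a_i(z)|>t}a_i(z)^2\le2mt^2+Ct^{2-\nu}ns^\nu\le Ck^2t^2,
\]
because $\phi\to\infty$ implies $m\le k^2$. Hence $\ell_n\le Ct$. Since $\kappa_n\le k$, we also have $\epsilon_n\sigma_0\le Csn^{1/\nu}\kappa_n^{1-2/\nu}/k\le Ct$. Apply Theorem~\ref{main}(iii). \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{opt}.} Put $\delta_n=M/\sqrt k$. Since $\omega_n(1)\le\sigma_P(E_PY,0)\le CM\sqrt n/k$, Condition~\ref{c2} implies $k/n\to0$.

\medskip
\noindent\textbf{Part (i).} On a companion, $|\tau'-\tau|\le2M$, $|\mu'-\mu|\le M$ and $M'\le CM$. Separating never-takers from compliers gives, uniformly in $t\ge0$ and $|u-\mu|\le M$,
\[
\sigma'_\theta=\{1+o(1)\}\sigma_{P'}(u,t)+O(\delta_n).
\]
Minimizing over $u$ at $t=0$, for the companion and for the given sequence, shows that $\sigma_0'/\sigma_0\to1$. Thus $s'$ has the order of $s$, and the companion satisfies Condition~\ref{c1}. The display also gives $\ell_n'\le\{1+\eta+o(1)\}\omega_n(\za)$. As $\phi'$ has order $\sqrt k$, parts (i) and (iii) of Theorem~\ref{main} give the claim.

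\medskip
\noindent\textbf{Part (ii).} Replacing $Y$ by $Y-\tau W-\mu$ in all populations, and translating the intervals, we may assume $\tau=\mu=0$. Write $\pi=k/n$, and fix $\zeta$ with $(1-\delta)\za<\zeta<\za$.

\emph{Step 1: a least favorable direction.} The function $\sigma(t)=\min_u\sigma_P(u,t)$ is convex, continuous and non-increasing. For $t$ with $\sigma(t)>0$, take a minimizer $u\in[-M,M]$ and put
\[
\psi(y)=\operatorname{sign}(y-u)(|y-u|-t)_+,\qquad g=\frac{\psi}{E_P|\psi|},\qquad J=\pi\sqrt{nr_1r_0E_Pg^2}.
\]
The first-order condition in $u$ gives $E_P\psi=0$. Since $\psi(y)(y-u)=\psi(y)^2+t|\psi(y)|$, we obtain
\begin{equation}\label{gid}
E_P(gY)=t+J\sigma(t),\qquad\pi\max|g|\le\frac{CJM}{k\sigma(t)},
\end{equation}
where the maximum is over the support of $P$. The function $\sigma_P(u,\cdot)$ lies above the convex function $\sigma$, touches it at $t$, and has derivative $-1/J$ there. So $\sigma$ has derivative $-1/J$ at $t$ if $t>0$, and right derivative at most $-1/J$ if $t=0$.

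Let $t^*$ minimize $t+\zeta\sigma(t)$. We choose $t$ and $\beta\in(0,1]$ as follows.
\begin{itemize}
\item If $\sigma(t^*)\ge\delta_n$, take $t=t^*$. Then $J=\zeta$ if $t>0$, and $J\ge\zeta$ if $t=0$. With $\beta=\zeta/J$ we have $\beta\{t+J\sigma(t)\}=\omega_n(\zeta)$.
\item If $\sigma(t^*)<\delta_n$, take $t\in(0,t^*)$ with $\sigma(t)=\delta_n$. This is possible because $\sigma(0)\ge\omega_n(1)>\delta_n$. Convexity gives $J\le\zeta$, and the definition of $\omega_n$ gives $t\ge\omega_n(\zeta)-\zeta\delta_n$. Take $\beta=1$.
\end{itemize}
In both cases, \eqref{gid} yields
\begin{equation}\label{three}
\beta J\le\zeta,\qquad\beta E_P(gY)\ge\{1-o(1)\}\omega_n(\zeta),\qquad\beta\pi\max|g|\le C/\sqrt k.
\end{equation}

\emph{Step 2: two random populations.} For each sign, draw the $n$ units independently of one another and of $Z$. With probability $\pi$ a unit is a complier, with $Y(1)=0$ and with $Y(0)$ having density $|g|\pm\beta g$ with respect to $P$. Otherwise it is a never-taker, whose outcome has density $1\mp r_0\pi\beta g/(1-\pi)$. These are probability densities, by \eqref{three} and because $E_Pg=0$ and $E_P|g|=1$. Denote the resulting probabilities by $\Pr_\pm$.

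Under either sign, $k'/k\to1$ in probability and all outcomes lie in $[-M,M]$. The never-takers' density is $1+o(1)$ uniformly, so the Kolmogorov distance between $P'$ and $P$ is $o_p(1)$. For any non-random $u'\in[-M,M]$ and $t'\ge0$, the sum of $(|Y-u'|-t')_+^2$ over never-takers has variance at most $4M^2$ times its mean. Therefore
\[
\sigma_{P'}(u',t')=\{1+o_p(1)\}\sigma_P(u',t')+O_p(M/k).
\]
At the minimizer defining $\omega_n(\za)$, this gives $\omega_n'(\za)\le\{1+o_p(1)\}\omega_n(\za)$. At $(E_PY,0)$ it shows that the variance ratio tends to one, since $E_{P'}Y-E_PY=o_p\{\operatorname{var}_P(Y)^{1/2}\}$.

Consequently there are sets $\Theta_n$ of populations, with $\Pr_\pm(\Theta_n)\to1$, such that every sequence selected from them is a companion. The error bounds assumed for $[L_n,U_n]$ hold uniformly over $\Theta_n$, and hence hold under $\Pr_\pm$.

Under $\Pr_\pm$ we have $\tau'=-E_P\{(|g|\pm\beta g)Y\}+O_p(\delta_n)$. By \eqref{three} and the choice of $\zeta$, there are non-random $b_1<b_2$ with
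\[
b_2-b_1\ge2(1-\delta)\omega_n(\za),\qquad{\Pr}_+(\tau'\le b_1)\to1,\qquad{\Pr}_-(\tau'\ge b_2)\to1.
\]
It follows that
\begin{equation}\label{errors}
{\Pr}_+(L_n>b_1)\le\alpha/2+o(1),\qquad{\Pr}_-(U_n<b_2)\le\alpha/2+o(1).
\end{equation}

\emph{Step 3: the two laws of the data.} Given $Z$, the observations $(W_i,Y_i)$ are independent. In the treatment arm there is mass $\pi$ at $(1,0)$, and density $1-\pi\mp r_0\pi\beta g$ with respect to $P$ on $\{W=0\}$. In the control arm the density is $1-\pi+\pi|g|\pm r_1\pi\beta g$. Relative to the average of its two laws, with expectation $E_0$, observation $i$ thus has density $1\pm\xi_i$. By \eqref{three}, the $\xi_i$ tend to zero uniformly, and
\[
\sum_iE_0\xi_i^2\le\frac{(n_1r_0^2+n_0r_1^2)\pi^2\beta^2E_Pg^2}{1-\pi}=\frac{\beta^2J^2}{1-\pi}\le\zeta^2+o(1).
\]
Pass to a subsequence on which the left side tends to $v^2\le\zeta^2$. The log likelihood ratio is $2\sum_i\xi_i+o_p(1)$. By Lindeberg's theorem it converges to $N(\pm2v^2,4v^2)$ under $\Pr_\pm$. The minimum of the two laws of the data therefore has total mass tending to $2\Phi(-v)\ge2\Phi(-\zeta)$. With \eqref{errors}, we obtain along the full sequence
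\[
{\Pr}_+(L_n\le b_1,\ U_n\ge b_2)\ge2\Phi(-\zeta)-\alpha-o(1),
\]
and $2\Phi(-\zeta)>\alpha$. Some population in $\Theta_n$ has at least this probability, up to $o(1)$. These populations form the required companion.

If only total coverage is assumed, \eqref{errors} holds with $\alpha$ in place of $\alpha/2$. The same argument then applies with $z_\alpha$ in place of $\za$ in the choice of $\zeta$, $b_1$ and $b_2$.

\medskip
\noindent\textbf{Part (iii).} Suppose that $U_n-L_n=o_p(\epsilon_n\sigma_0)$. Choose $\Delta_n=o(\epsilon_n\sigma_0)$ with $\Pr(U_n-L_n<\Delta_n)\to1$. Let $z$ be an arm with $r_z\le1/2$, and add $k\Delta_n=o(\epsilon_n\sqrt n\,s)$ to $Y_i(z)$ for one complier $i$. This changes $\tau$ by $\pm\Delta_n$, changes $M$ by $O(k\Delta_n)$, and changes $s$ by $O(k\Delta_n/\sqrt n)$. So Condition~\ref{c1} still holds. The two populations give the same data when $Z_i\ne z$. With probability at least $1/2-2\alpha-o(1)$, the interval therefore contains both values of the sample LATE. As $\alpha<1/4$, this contradicts the choice of $\Delta_n$. \hfill$\square$

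\medskip
\noindent\textbf{Proof of Theorem~\ref{bounded}.} \emph{Sufficiency.} Divide the inequalities in rule 1 by $|b|$ and let $|b|\to\infty$. The middle term tends to $\htau_W$, and $\sqrt{V(b)}/|b|\to\sqrt{V_W}$. So $\widehat J$ is bounded on the event \eqref{event}.

For coverage, let $E_0$ be the event $|\tau|>4Y_{(1)}$. Pass to a subsequence on which $\Pr(E_0)\to p_0$ and $\htau_A/\|a\|$ converges to $N(0,v^2)$ with $v\le1$. If $p_0=0$, coverage follows from that of the FAR set.

Suppose $p_0>0$, and let $\mathcal B=\{(j,z):|Y_j(z)|\ge|\tau|/4\}$. The event $E_0$ says that $Z_j\ne z$ for all $(j,z)\in\mathcal B$. Since $p_0>0$, the size of $\mathcal B$ is bounded and no unit appears in it twice. Some complier $i$ has an effect of absolute value at least $|\tau|$, so $|Y_i(z)|\ge|\tau|/2$ for some $z$. Let $E_1$ be the event obtained from $E_0$ by reversing the assignment prescribed for unit $i$. On $E_1$ we have $4Y_{(2)}<|\tau|\le2Y_{(1)}$, so $\tau\in\widehat J$. Along a further subsequence,
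\[
\Pr(E_1)\to p_1\ge p_0(1-r_*)/r_*,\qquad\text{so that}\qquad p_0+p_1\ge p_0/r_*.
\]

The assignment conditioned on $E_0$, or on $E_1$, can be coupled to the unconditioned assignment by a bounded number of swaps. Each swap changes $\htau_A$ by $O(M/n)=o(\|a\|)$. Hence $\htau_A/\sqrt{V_A}$ has the same limit $N(0,v^2)$ given either event. Rule 1 applies on $E_0$, and outside $E_0\cup E_1$ the set $\widehat J$ covers $\tau$ whenever the FAR set does. The limiting probability of non-coverage is therefore at most
\[
(\gamma+\gamma')p_0+\alpha(1-p_0-p_1)\le\alpha p_0/r_*+\alpha(1-p_0/r_*)=\alpha.
\]

\emph{Necessity.} Let unit 1 be the only complier, and split the other units as evenly as possible into always-takers and never-takers. Let $z$ be an arm with $r_z\le1/2$. Set all outcomes to zero except $Y_1(z)$, which is chosen to make $\tau=b_n>0$. The adjusted outcomes take the values $0$ and $-b_n$, each with frequency tending to $1/2$. Thus $M/s\to1$, and Condition~\ref{c1} holds for any sequence $b_n$.

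When $Z_1\ne z$, the data do not depend on $b_n$. There are finitely many assignments, so we can choose $b_n$ outside every bounded set reported for these data. Given $Z_1\ne z$, the statistic $\htau_W/\sqrt{V_W}$ converges to $N(0,1)$. The probability of non-coverage is therefore at least $r_*(\gamma+\gamma')-o(1)$, which forces $\gamma+\gamma'\le\alpha/r_*$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition~\ref{rem}.} Under CRE, $\bm H_n=\sqrt{nr_1r_0}\,\mathbb S_{\bm{xx}}^{-1/2}\htau_{\bm x}$ converges to a standard normal vector $\bm H$. ReM thus conditions on an event whose probability has a positive limit. All the $o_p$ and $O_p$ statements in the proofs of Theorem~\ref{main} and Corollary~\ref{cor} remain true.

It remains to bound the tails of $X_n$ and of $\htau_A/\|a\|$. By the Cram\'er--Wold device, along subsequences each converges under CRE, jointly with $\bm H_n$, to a centered normal vector $(X,\bm H)$ with $\operatorname{var}(X)\le1$. Its limit under ReM is the law of $X$ given $\bm H^\top\bm H\le a_0$, which is symmetric about zero. For a centered normal vector $(X,\bm H)$ and a symmetric convex set $\mathcal S$, the Khatri--\v Sid\'ak inequality \citep{K67,S67} states that
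\[
\Pr(|X|\le x,\ \bm H\in\mathcal S)\ge\Pr(|X|\le x)\Pr(\bm H\in\mathcal S).
\]
Each conditional tail beyond $\pm\za$ therefore has probability at most $\alpha/2$. \hfill$\square$

\end{document}
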